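\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}

\title{\textbf{From Sampling Algorithms to Distribution Approximation:\\ The Expressive Power of One-Hidden-Layer Diffusion Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The approximation theory of diffusion models usually approximates the score first and then transfers the error to the generated law. This route gives only upper bounds, and it does not identify the distributions that a network of a given size can generate. We identify them for one hidden layer of softplus neurons in space and time, used in the standard reverse diffusion without auxiliary coordinates. Let the dimension $d$ exceed an absolute constant, and consider networks with $N\ge d$ neurons whose weights and state second moments are at most $2^w$, where $2^w\ge N$. We prove that they generate the same distributions as randomized algorithms with a program of $Ndw$ bits, a memory of $dw$ bits, and running time $2^w$. The equivalence holds up to dimension-free constant factors in $N$ and $w$ and an error exponentially small in $w$. It has three consequences. The optimal Kullback--Leibler (KL) error for $\beta$-H\"older densities has exact order $(Nw)^{-2\beta/d}$; for polynomially bounded weights we prove this in every dimension $d\ge2$. A deep score network with $P$ parameters can be replaced by one hidden layer with $O(P+d^2)$ parameters. Finally, an explicit distribution is generated by $O(d)$ neurons with polynomial weights, although approximating its score requires exponential width or weights.
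\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

A score-based diffusion model turns a neural network into a probability distribution by using the network in the drift of a stochastic differential equation (SDE) \cite{Ho,Song}. Truong \cite{Truong} studied this construction for the networks
\begin{equation}\label{eq:net}
s_\theta(x,t)=\sum_{i=1}^N\alpha_i\,\sigma(u_i^\top x+c_it+b_i),
\qquad \sigma(z)=\log(1+e^z).
\end{equation}
Hornik's theorem \cite{Hornik} makes the $L^2$ score error small, and Girsanov's theorem bounds $\KL(\mu\|\mu_\theta)$ by this error plus a prior mismatch. Here $\mu$ is the data law and $\mu_\theta$ the generated law. Section~8.2 of \cite{Truong} asks for rates $\KL(\mu\|\mu_\theta)=O(N^{-\alpha})$, with the aim of characterizing the expressive power of such models.

We give such a characterization for each individual target distribution. Write $2^w$ for a bound on the weights and on the second moment of the sampler's state. Our main result, Theorem~\ref{thm:main}, shows that the diffusion model and a randomized algorithm simulate each other under the following correspondence.
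\begin{center}
\begin{tabular}{lll}
\hline
Diffusion model & Sampling algorithm & Amount\\
\hline
number of parameters $\times\ w$ & program length & $\Theta(Ndw)$ bits\\
data dimension $\times\ w$ & memory & $\Theta(dw)$ bits\\
magnitude of the weights & running time & $2^{\Theta(w)}$ steps\\
\hline
\end{tabular}
\end{center}
Thus the cost of generating $\mu$ is the cost of describing and running a sampler for $\mu$. The complexity of the score plays no separate role.

For the class $\mathcal H^\beta$ of $\beta$-H\"older densities bounded below on the cube, we obtain
\[
\sup_{\mu\in\mathcal H^\beta}\ \inf_\theta\ \KL(\mu\|\mu_\theta)\asymp(Nw)^{-2\beta/d}
\]
(Theorem~\ref{thm:rate}). With weights bounded by a large fixed power of $N$, the answer to the question in \cite{Truong} is therefore $(N\log N)^{-2\beta/d}$. Theorem~\ref{thm:depth} removes depth from score networks. Theorem~\ref{thm:sep} shows that score approximation can be exponentially more expensive than distribution approximation.

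Simulating an algorithm meets three obstacles. A ridge function of $(x,t)$ cannot be switched on for only one time interval. The Brownian noise cannot be turned off. There is also no workspace, since every coordinate must end up holding part of the sample. We handle the first by moving the frame of reference along a convex trajectory. For the second we use a machine whose errors accumulate additively and whose coins come from the noise. For the third we pack the output into a fraction of the coordinates and unfold it in place.

Section~2 reviews earlier work, and Sections~3 and~4 define the models. Section~5 converts switched dynamics into a single network. Section~6 implements algorithms by switched dynamics, and Section~7 proves the converse simulation. Section~8 contains the main theorems, and Section~9 lists open questions.

\section{Related Work}

\paragraph{Approximation through the Score.}
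Girsanov bounds for diffusion samplers appear in \cite{TzenRaginsky,ChenChewi,Truong}. For Besov densities, Oko, Akiyama and Suzuki \cite{Oko} obtain the exponent $2\beta/d$ for the squared score error, up to logarithms, using polylogarithmic depth and quasi-polynomial weights. Other results treat low-dimensional data \cite{ChenHuang}, Barron-type log-densities \cite{ColeLu}, and shallow approximation of the score at each time \cite{LiuYangZhu}. These results bound the size needed for generation from above.

\paragraph{Limits of Score Approximation.}
Dogariu and Bruna \cite{DogariuBruna} prove width lower bounds for shallow approximation of scores. Khelifa, Turner and Venkataramanan \cite{Khelifa} show that part of the score error is invisible to the sampler. A statistical separation between learning a score and learning a law is given in \cite{Easier}. Our separation concerns the size of the same architecture in the two tasks.

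\paragraph{Control of Neural Flows.}
Flows with piecewise constant weights approximate densities in $L^1$ \cite{RuizZuazua} and in KL \cite{AGR}, with bounds on the number of switches. Deterministic flows with fields of the form \eqref{eq:net} are studied in \cite{LLLZ}. Proposition~\ref{prop:switch} reduces switched fields to the form \eqref{eq:net} at linear cost.

\paragraph{Analog Computation.}
Recurrent networks and ordinary differential equations can simulate Turing machines \cite{Siegelmann,Branicky,Bournez}. Our use of alternating registers follows Branicky \cite{Branicky}. The principle that noise limits the memory of an analog system appears in \cite{MaassOrponen,Braverman}. Closest in spirit, Liu \cite{Liu} shows that a diffusion whose drift need not be a score can simulate Turing machines. We also borrow two ideas from approximation theory: space-filling maps for generating distributions \cite{Bailey}, and the storage of many bits in one weight \cite{Yarotsky}.

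\paragraph{Our Contribution.}
We prove a two-sided simulation that matches program length, memory and the logarithm of time up to constants. It holds for one hidden layer, with the noise and state dimension prescribed, and it controls the entire output law. To our knowledge, neither this characterization nor the resulting sharp rate was known.

\section{Background}

\subsection{Forward and Reverse Diffusion}

Fix a positive integer $T$. Write $\gamma=\mathcal N(0,I_d)$, and let $G$ denote an independent vector with law $\gamma$. The forward process is
\[
dX_t=-X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mu,
\]
with marginal densities $p_t$. In the reversed time $r=T-t$, the network \eqref{eq:net} defines the sampler
\begin{equation}\label{eq:sde}
dY_r=v_\theta(Y_r,r)\,dr+\sqrt2\,dB_r,\qquad
v_\theta(y,r)=y+2s_\theta(y,T-r),\qquad Y_0\sim\gamma .
\end{equation}
Its output law is $\mu_\theta=\Law(Y_T)$.

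We use Girsanov's theorem in the following form. Let $Y$ solve an SDE with Lipschitz drift $v$ and noise $\sqrt2\,dB$. Let $\tilde Y$ have the same initial law and noise coefficient, and an arbitrary adapted drift $\tilde v_r$. Then
\begin{equation}\label{eq:girsanov}
\KL\bigl(\Law(\tilde Y_T)\,\|\,\Law(Y_T)\bigr)
\le\frac14\,\E\int_0^T\|\tilde v_r-v(\tilde Y_r,r)\|^2\,dr .
\end{equation}
This follows from \cite[Proposition~1]{Lehec} by conditioning on the initial point and applying data processing to the solution map. It holds on any time interval.

\subsection{Sampling Algorithms}

Fix a universal randomized Turing machine $\mathsf U$ with a read-only program tape, a binary work tape, a write-only output tape and a fair coin. As usual, it simulates each fixed machine of this kind with constant additive overhead in program length, constant-factor overhead in space, and polynomial overhead in time.

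For positive integers $N,w$, let $\cS(N,w)$ be the set of laws of
\[
X+2^{-k}G,\qquad k\in\{1,\dots,w\},
\]
where $X\in(2^{-w}\mathbb Z\cap[-2^w,2^w])^d$ is the output, written in binary, of a program with at most $Ndw$ bits. On every coin sequence the program must use at most $dw$ work cells and $2^w$ steps. The small Gaussian term gives the discrete output a density. These classes increase with $N$ and $w$, and
\begin{equation}\label{eq:count}
|\cS(N,w)|\le w\,2^{Ndw+1}.
\end{equation}

\subsection{Problem Formulation}

We ask how well $\mu_\theta$ can approximate a given $\mu$ under a budget on $\theta$. The network is judged only by the law it generates, and it need not be close to $\nabla\log p_t$.

\section{Assumptions}

Let $\cD(N,w)$ be the set of networks \eqref{eq:net} that satisfy the next two assumptions.

\begin{assumption}[Size]\label{ass:size}
There are at most $N$ neurons, and all parameters are real numbers of absolute value at most $2^w$.
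\end{assumption}

\begin{assumption}[Bounded State]\label{ass:state}
The sampler \eqref{eq:sde} satisfies $\sup_{r\le T}\E\|Y_r\|^2\le2^w$.
\end{assumption}

Assumption~\ref{ass:state} asks the state to stay in the same numerical range as the weights. All the networks we construct satisfy it.

\begin{example}[Bounded or Dissipative Drifts]
If $\langle y,v_\theta(y,r)\rangle\le M(1+\|y\|)$ with $M\ge1$, then It\^o's formula gives $\E\|Y_r\|^2\le C(d+M^2)$, with $C$ depending only on $T$.
\end{example}

\begin{example}[Fewer Neurons than Coordinates]
If $N<d$, some unit vector is orthogonal to every $\alpha_i$. The marginal of $\mu_\theta$ in this direction is $\mathcal N(0,2e^{2T}-1)$, whatever the parameters are. We therefore consider only $N\ge d$.
\end{example}

Unless stated otherwise, $d\le N\le2^w$, and $C$ and the constants in $O(\cdot)$ depend only on $T$. A positive quantity is \emph{moderate} if it lies between $2^{-Cw}$ and $2^{Cw}$. Each construction makes a bounded number of successive parameter choices. Each choice is polynomially bounded in the earlier ones and their inverses, so all are moderate. The \emph{oscillation} of a path is the largest distance between two of its values.

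\section{Switched Dynamics to Score Networks}

Let $\sat(z)=z_+-(z-1)_+$. A \emph{ramp field} is a map
\[
v(y)=\alpha_0+\sum_i\alpha_i\sat(u_i^\top y+b_i).
\]
It has \emph{magnitude} at most $M$ if its parameters are bounded by $M$ and $\|u_i\|\ge1/M$ for all $i$. Ramp fields are bounded. On a bounded box, an affine function and its positive part each agree with a multiple of one ramp plus a constant.

A \emph{schedule} divides a time interval into \emph{stages} $I_j=[r_{j-1},r_j)$, $1\le j\le J$, with $r_0=0$, and assigns a ramp field $v_j$ to each stage. Its \emph{size} is $J$ plus the total number of ramps. Given an adapted process $\zeta$, define
\[
dy_r=\bigl(v_j(y_r)+\zeta_r\bigr)dr+\sqrt2\,dB_r\quad(r\in I_j),\qquad y_0\sim\gamma .
\]
We take $\zeta=0$ unless it is mentioned.

\begin{proposition}[Switching with One Hidden Layer]\label{prop:switch}
Consider a schedule on $[0,T]$ of size $n$ and magnitude at most $M$, where $M\ge\max(n,d,2)$. There is a network $\theta\in\cD(2n+2d+1,\lceil C\log_2M\rceil)$ such that, whenever $\E\int_0^T\|\zeta_r\|^2dr\le1$,
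\[
\boxed{\KL\bigl(\Law(y_T)\,\|\,\mu_\theta\bigr)\le\frac12\,\E\int_0^T\|\zeta_r\|^2dr+\frac1M .}
\]
\end{proposition}

\begin{remark}
The neurons of each stage travel at a constant velocity. The state travels with them during that stage. Because its displacement is convex in time, it lies on their inactive side both before and after.
\end{remark}

\begin{proof}
By a union bound, the vector $e=4nG$ satisfies $\|e\|\le8n\sqrt d$ and $|u_i^\top e|\ge\|u_i\|$ for all ramps with positive probability. Fix such an $e$. Using $\sat(z)=1-\sat(1-z)$, arrange that
\[
u_i^\top e\le-\|u_i\|
\]
for every ramp. Then $|b_i|/\|u_i\|\le2M^2$. Let $\alpha_{0,j}$ be the resulting constant term of $v_j$.

For $A\ge1$, set
\[
\psi(r)=A\sum_{j<J}\Bigl((r-r_j)_+-\frac rT(T-r_j)\Bigr),
\]
and let $\psi_j$ be the affine function equal to $\psi$ on $I_j$. We have $\psi(0)=\psi(T)=0$ and
\[
\psi(r)-\psi_j(r)\ge A\dist(r,I_j).
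\]
The process $\tilde Y_r=y_r+\psi(r)e$ has the same endpoints as $y$. Its drift on $I_j$ is $v_j(y_r)+\psi_j'e+\zeta_r$. Put $\kappa_j=\alpha_{0,j}+\psi_j'e$ and define
\begin{align*}
\hat v(Y,r)={}&\sum_j\ \sum_{i\text{ in stage }j}\alpha_i\sat\bigl(u_i^\top(Y-\psi_j(r)e)+b_i\bigr)\\
&+\kappa_1+\sum_{j<J}(\kappa_{j+1}-\kappa_j)\sat\bigl(A'(r-r_j)\bigr).
\end{align*}
Every argument of $\sat$ is affine in $(Y,r)$.

At $Y=\tilde Y_r$, a ramp of stage $j$ has the correct value when $r\in I_j$. At other times its argument is at most
\[
\|u_i\|\bigl(\|y_r\|+2M^2-A\dist(r,I_j)\bigr).
\]
So ramps from the wrong stages contribute only on a time set of measure at most $2J(\sup_r\|y_r\|+2M^2)/A$. Their total contribution is bounded by $M^C$, and $\E\sup_r\|y_r\|\le M^C$. The second line of $\hat v$ equals $\kappa_j$ on $I_j$, except on a set of total measure at most $J/A'$.

Now replace every $\sat(z)$ by $\bigl(\sigma(A'z)-\sigma(A'z-A')\bigr)/A'$. This function takes values in $[0,1]$ and is uniformly within $1/A'$ of $\sat$. Call the resulting field $v$. The expected integrated squared difference between $v(\tilde Y_r,r)$ and $v_j(y_r)+\psi_j'e$ is at most
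\[
M^C\bigl(A^{-1}+A^2/A'\bigr).
\]
Choose $A$, and then $A'$, as powers of $M$ that make this at most $1/M$. Inequality \eqref{eq:girsanov} gives the stated bound for the drift $v$.

Finally, set $s_\theta(x,t)=(v(x,T-t)-x)/2$. Since $x_i=\sigma(x_i)-\sigma(-x_i)$, this network has the stated number of neurons. Its parameters and its drift $v_\theta=v$ are bounded by $M^C$, so both assumptions hold.
\end{proof}

A schedule \emph{delivers} a random vector $X$ \emph{to accuracy $q$} if its final state can be coupled with $X$ so that they differ by at most $q$ in the maximum norm, with probability at least $1-q$.

\begin{lemma}[From Delivery to KL Divergence]\label{lem:finish}
There is $C_0=C_0(T)$ with the following property. Let $X\in[-2^w,2^w]^d$ and $1\le k\le w$, and put
\[
q=2^{-C_0w},\qquad h=4^{-k}/2,\qquad T_0=T-h-q^4\ge3/4 .
\]
Suppose a schedule on $[0,T_0]$, of moderate size $n$ and moderate magnitude, delivers $X$ to accuracy $q$. Then some $\theta\in\cD(C(n+d),Cw)$ satisfies
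\[
\KL\bigl(\Law(X+2^{-k}G)\,\|\,\mu_\theta\bigr)\le2^{-w}.
\]
The constant $C$ may depend on the exponents implicit in ``moderate'', but $C_0$ does not.
\end{lemma}

\begin{proof}
Realize $X$ as a function of the path up to $T_0$ and of independent randomness. Let $M$ be a moderate bound on $T\sup_{j,y}\|v_j(y)\|_\infty$, and let $a=2^w+1$. Append a stage of length $q^4$ whose field has coordinates
\[
Mq^{-4}\bigl(\sat(-y_i-a)-\sat(y_i-a)\bigr).
\]
If $|y_i|>a+1$ throughout this stage, the drift moves $y_i$ a distance $M$ toward zero. Otherwise its final absolute value is at most $a+1$ plus the oscillation of the noise. In both cases,
\[
|y_{T-h,i}|\le a+1+|y_{0,i}|+C\sup_r|B_{r,i}| .
\]
If delivery succeeds and each noise coordinate oscillates by at most $q$ during this stage, the new drift vanishes. This has probability at least $1-2q$. By Cauchy--Schwarz,
\[
\E\|y_{T-h}-X\|^2\le4dq^2+Cda^2\sqrt q\le h2^{-w}
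\]
when $C_0$ is large. This estimate does not involve $M$.

Append a last stage of length $h$ with zero field. On it let $\zeta=(X-y_{T-h})/h$, and let $\zeta=0$ earlier. Then $y_T=X+\sqrt2(B_T-B_{T-h})$ has the required law, and $\E\int\|\zeta_r\|^2dr\le2^{-w}$. Apply Proposition~\ref{prop:switch} with a magnitude bound of at least $2^{w+1}$.
\end{proof}

\section{Sampling Algorithms to Switched Dynamics}

We need three components: a register that follows a target, a flow that unfolds one number into two, and a one-layer transition map.

\begin{lemma}[Tracking]\label{lem:track}
Let $dz=\lambda(\tau)(f(\tau)-z)\,d\tau+d\eta(\tau)$ on $[\tau_0,\tau_1]$. Suppose $\lambda\ge0$, the function $f$ takes values in an interval $I$, and $\eta$ is continuous with oscillation at most $\delta$. Then
\[
\dist(z(\tau_1),I)\le\dist(z(\tau_0),I)\exp\Bigl(-\int_{\tau_0}^{\tau_1}\lambda\Bigr)+2\delta .
\]
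\end{lemma}

\begin{proof}
Normalize $\eta(\tau_0)=0$. Then $z-\eta$ solves the noiseless equation with target $f-\eta$. Its final value is a convex combination of its initial value, with weight $\exp(-\int\lambda)$, and of points within $\delta$ of $I$.
\end{proof}

Consider next the planar system
\begin{equation}\label{eq:twist}
\dot z_1=(-z_2)_+-(z_2-2)_+,\qquad\dot z_2=z_1 .
\end{equation}
It describes a particle with velocity $z_1$ that moves freely in $[0,2]$ and is reflected by a spring at each end.

\begin{lemma}[Unfolding]\label{lem:unfold}
Let $0<\varepsilon<1$ and $L=\lceil400/\varepsilon\rceil$. For every $z^*\in[1,2]^2$ there is $u\in[1,2]$ with the following property. Start \eqref{eq:twist} within $\varepsilon^3/C$ of $(u,1)$, and add any continuous noise of oscillation at most $\varepsilon^3/C$. Then the state at time $L$ is within $\varepsilon$ of $z^*$. The number $u$ can be computed to this accuracy in space $O(\log(2/\varepsilon))$ and time polynomial in $1/\varepsilon$.
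\end{lemma}

\begin{proof}
The $1$-Lipschitz function $H(z)=(z_1^2+\dist(z_2,[0,2])^2)^{1/2}$ is conserved, and the orbit through $z$ has period $P(z)=4/H(z)+2\pi$. Let $\Phi$ be the flow. For an integer $j\ge0$ with $2\pi j<L$, put
\[
u_j=\frac{z_2^*-1+4j}{L-2\pi j}.
\]
Suppose $u_j>0$ and start from $(u_j,1)$. In time $L$ the particle completes $j$ periods and then travels a distance $z_2^*-1$. Hence $\Phi_L(u_j,1)=(u_j,z_2^*)$.

We have $u_0<1$. As long as $u_j\le2$, we have $L-2\pi j\ge L/(1+\pi)$, and therefore
\[
0<u_{j+1}-u_j=\frac{4+2\pi u_j}{L-2\pi(j+1)}\le\frac{100}L\le\frac\varepsilon4 .
\]
The sequence eventually exceeds $2$. A search over $j$ in $O(\log(2/\varepsilon))$-bit arithmetic thus finds $u=u_j\in[1,2]$ within $\varepsilon/2$ of $z_1^*$.

It remains to prove stability. On $\mathcal A=\{1/2\le H\le3\}$, the period is at most $15$ and is $16$-Lipschitz, and the speed is at most $3$. The field is $1$-Lipschitz. For $z,z'\in\mathcal A$ and $\tau\le L$, remove $\lfloor\tau/P(z)\rfloor$ periods from each of the two orbits. This gives
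\[
\|\Phi_\tau(z)-\Phi_\tau(z')\|\le(e^{15}+48L)\|z-z'\|.
\]
Noise of oscillation $\delta$ causes an error of at most $3\delta$ over one unit of time, and changes $H$ by at most as much. For $\delta=\varepsilon^3/C$ the perturbed path therefore stays in $\mathcal A$. Propagating the initial error and the $L$ local errors to time $L$ gives a total of $O(L^2\delta)\le\varepsilon/2$.
\end{proof}

We use counter machines \cite{Minsky} with indirect addressing. A configuration is a vector $x=(x_0,\dots,x_{\ell-1})$ of nonnegative integers, where $x_0\in\{0,\dots,Q\}$ is the control state. State $Q$ tosses a coin and passes to state $0$ or $1$ accordingly. Every other state has prescribed successors and one of these instructions:
\begin{enumerate}
\item increment or decrement a counter, copy a counter, or assign a constant;
\item branch according to whether a given counter is zero;
\item perform $x_2\leftarrow x_{x_1}$ or $x_{x_1}\leftarrow x_2$;
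\item overwrite a fixed block of counters with row $x_1$ of a fixed table with $N$ rows;
\item halt, leaving the configuration unchanged.
\end{enumerate}

\begin{lemma}[A Nonexpansive Transition Map]\label{lem:map}
Suppose $Q=O(1)$ and $\ell\le d$, and that all constants, table entries and reachable counter values have a moderate bound. Let $\varepsilon_1,M_1$ be moderate. There are a ramp map $F:\R^\ell\times\R\to\R^\ell$, with $O(N)$ ramps and moderate magnitude, and a moderate $\varepsilon_2$, such that the following holds.

Let $x^\circ$ be reachable, $\|x-x^\circ\|_\infty\le\varepsilon_2$ and $|\xi|\le M_1$. If $x_0^\circ=Q$, assume also $|\xi|\ge\varepsilon_1$. Let $x^+$ be the successor of $x^\circ$ for the coin value $\mathbf1\{\xi>0\}$. Then
\[
\|F(x,\xi)-x^+\|_\infty\le\|x-x^\circ\|_\infty .
\]
\end{lemma}

\begin{proof}
On configurations, the condition ``$x_0=j$ and $x_i=a$'' is the single equation $x_0+(Q+1)x_i=j+(Q+1)a$. Hence, when the coin shows $0$, the transition is the identity plus a sum of terms
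\[
\mathbf1\{\lambda(x)=a\}\,g(x)\,\alpha .
\]
Here $\lambda$ is $x_0$ or $x_0+(Q+1)x_i$, the function $g$ is affine, and $\alpha$ is a vector. Instructions 1 and 2 and the state $Q$ need $O(1)$ terms. Instruction 3 needs one term per address. Instruction 4 needs one term per counter to clear the block, and one term per row, with the entire row stored in $\alpha$. There are $O(N+d)=O(N)$ terms.

Suppose $\lambda$ is within $1/4$ of an integer $\lambda^\circ$ and $M\ge4|g|$. Then
\[
\mathbf1\{\lambda^\circ\ge a\}\,g=\bigl(g+M(\lambda-a+\tfrac12)\bigr)_+-\bigl(M(\lambda-a+\tfrac12)\bigr)_+ .
\]
So four ramps reproduce each term near every reachable configuration. There, each coordinate of the resulting map is a constant, or one input coordinate plus a constant. This gives the required inequality for the coin value $0$.

Finally, add $\sat\bigl(2\xi/\varepsilon_1+M'(x_0-Q)\bigr)$ to coordinate $0$, where $M'=4M_1/\varepsilon_1$. Take $\varepsilon_2=\min\{1/M',1/(4Q+8)\}$. The added term equals $\mathbf1\{\xi>0\}$ in state $Q$ and vanishes in the other states.
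\end{proof}

\begin{proposition}[Running an Algorithm]\label{prop:run}
There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$. Let $X$ be the output of a program as in the definition of $\cS(N,w)$, and let $q,T_0$ be as in Lemma~\ref{lem:finish}. Then a schedule on $[0,T_0]$ of size $O(N)$ and moderate magnitude delivers $X$ to accuracy $q$.
\end{proposition}

\begin{proof}
\emph{Step 1: packing the output.}
Put $a=2^{w+1}$ and $X^*=X/a+\frac32\mathbf1\in[1,2]^d$. Divide the coordinates into $m=\lceil d/16\rceil$ groups of at most $16$ consecutive coordinates. Call the first coordinate of each group its \emph{leader}.

We fill each group in four rounds, starting with only its leader in use. In a round, every coordinate in use is paired with an unused one, as long as any remain. Each pair follows \eqref{eq:twist}, with the unused coordinate as $z_2$, and unpaired coordinates have zero drift.

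Apply Lemma~\ref{lem:unfold} backward through the four rounds, starting with accuracy $q/(4a)$. The accuracy required in each round is a constant times the cube of the next one. We obtain moderate numbers $\Lambda,\varepsilon_0$ and, for each group, an integer \emph{code} in $[\Lambda,2\Lambda]$, with this property:
\begin{quote}
If each leader starts within $\varepsilon_0$ of its code divided by $\Lambda$, every other coordinate starts within $\varepsilon_0$ of $1$, and the noise oscillates by at most $\varepsilon_0$, then the four rounds end within $q/(2a)$ of $X^*$.
\end{quote}
Distances here are in the maximum norm. A code is computed from its group of coordinates of $X$ in space $O(w)$ and time $2^{O(w)}$.

\smallskip
\emph{Step 2: coins.}
One machine step will take $2\pi$ units of a rescaled time $\tau$. Coins will be read from the process
\[
d\xi=-\rho\,\xi\,d\tau+\sqrt{2\rho}\,d\tilde B_\tau ,
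\]
started from a centered Gaussian of variance at most $2$. A toss at step $j$ returns $\mathbf1\{\xi(2\pi j)>0\}$. There are at most $2^w$ tosses, and the machine waits at least $n_*$ steps before each.

Given the past up to one toss, the time of the next toss is known. The next value of $\xi$ has law $\mathcal N(\varrho z,1-\varrho^2)$, where $z$ is the previous value and $\varrho\le e^{-\rho n_*}$. This law is within $C\varrho(1+|z|)$ of $\mathcal N(0,1)$ in total variation. Coupling successively, the values at the tosses equal independent standard normals, except with probability $C2^we^{-\rho n_*}$.

Starting from $z$, the expected squared oscillation of $\xi$ during one step is at most $C\rho(1+z^2)$, for $\rho\le1$. Hence, except with probability
\[
C2^w\bigl(e^{-\rho n_*}+\varepsilon_1+\rho/\varepsilon_1^2\bigr),
\]
the tosses agree with independent fair coins and $|\xi|\ge\varepsilon_1$ throughout every tossing step. Choose moderate $\varepsilon_1$, $\rho$ and $n_*$, in this order, to make this probability at most $q/4$.

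\smallskip
\emph{Step 3: the machine.}
Cut the program into $N$ table rows, each with $m$ words of $16w$ bits. Use one block of $m$ counters to hold a row, a second for the work tape, and a third for the codes. A bit in a word is read or changed by taking quotients and remainders, which $O(1)$ further counters do by counting, in $2^{O(w)}$ steps. Another $O(1)$ counters hold the head positions, the waiting counter, a return address for tosses, and the $O(w)$ bits needed to compute a code as the output is produced.

This counter machine simulates $\mathsf U$ and halts with the codes in its third block. It has $O(1)$ states and $\ell=3m+O(1)$ counters, with absolute constants, because all numerical parameters enter through assignments. Its counter values have a moderate bound, and it halts within a moderate number $n$ of steps. Choose $d_0$ so that $3\ell+3\le d$ whenever $d\ge d_0$.

With $M_1=Cn/q$, we have $\sup_{\tau\le2\pi n}|\xi|\le M_1$, except with probability $q/4$. Take $F$ and $\varepsilon_2$ from Lemma~\ref{lem:map}. Let $R$ be a moderate bound on the coordinates of $F$, everywhere, and on all reachable configurations.

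\smallskip
\emph{Step 4: the schedule.}
Assign coordinates of $y$ to three vectors $x,x',x''\in\R^\ell$, a clock $(c_1,c_2)$, and a scalar $y_{\rm coin}$. Place the third block of $x$ on the leaders. Define
\[
\varphi(z,c)=(c+z)_+-(c-z)_+ .
\]
Then $\varphi(z,c)=\lambda z$ with $\lambda\in[0,2]$. We can take $\lambda\ge1$ when $c\ge0$, and $\varphi(z,c)=0$ when $c\le-|z|$. With $M_2=8(R+1)$, consider the system
\begin{equation}\label{eq:machine}
\begin{aligned}
\dot c_1&=-c_2,\qquad\dot c_2=c_1,\\
\dot x'&=K\bigl(F(x,\xi)-x'\bigr),\\
\dot x''&=K\varphi\bigl(x'-x'',\,M_2(c_2-\tfrac12)\bigr),\\
\dot x&=K\varphi\bigl(x''-x,\,M_2(-c_2-\tfrac12)\bigr),
\end{aligned}
\end{equation}
where $\varphi$ acts coordinatewise. Choose
\[
\delta=\frac{\min(\varepsilon_0,\varepsilon_2,q/a)}{Cn},\qquad K=\log\frac{2R+2}\delta .
\]
For a small moderate $h_0$, put $r_1=T_0-7h_0\ge1/2$, $\omega=2\pi n/h_0$ and $\kappa=\rho\omega$. Set $\tau=\omega(r-r_1)$ and $\xi=\sqrt\kappa\,y_{\rm coin}$. The first stage is $[0,r_1)$, and the other seven have length $h_0$.
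\begin{itemize}
\item \emph{Initialization.} The field is $-\kappa(y-y^*)$. At $y^*$, the vectors $x,x',x''$ equal the initial configuration, the clock is $(1,0)$, and all other coordinates vanish.
\item \emph{Computation.} The field is $\omega$ times \eqref{eq:machine}, with drift $-\kappa y_{\rm coin}$ for $y_{\rm coin}$ and zero drift for unassigned coordinates.
\item \emph{Reset.} An affine field contracts the leaders by the factor $\Lambda$. It contracts the other coordinates toward $1$, fast enough to reduce their initial distance from $1$ to at most $\delta$.
\item \emph{Unfolding.} Four stages run the rounds of Step 1, each sped up to fit its stage.
\item \emph{Dilation.} An affine field has the flow map $y\mapsto a(y-\frac32\mathbf1)$.
\end{itemize}

At time $r_1$ the state is Gaussian, with mean $(1-e^{-\kappa r_1})y^*$ and coordinate variances at most $2/\kappa$. In particular $\xi$ is as in Step 2. Choose $h_0$ so small that, except with probability $q/4$, we have $\|y_{r_1}-y^*\|_\infty\le\delta$ and each coordinate of $\sqrt2B$ oscillates by at most $\delta$ on $[r_1,T_0]$. Except with probability $q/4$, both $y_0$ and the whole path $B$ also have a moderate bound. We now exclude the four exceptional events.

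\smallskip
\emph{Step 5: correctness.}
During the computation, Lemma~\ref{lem:track}, applied to $x'$, $x''$ and $x$ in turn, bounds their coordinates by $R+1$. Variation of constants gives
\[
|c_2-\sin\tau|\le2\delta(1+2\pi n)\le1/4 .
\]
Let $x^j$ be the true configuration after $j$ steps. Suppose $\|x(2\pi j)-x^j\|_\infty\le e_j$, where $e_j=(11j+1)\delta$. Measure time from $2\pi j$.
\begin{enumerate}
\item On $[0,\pi]$ the drift of $x$ vanishes. By Lemma~\ref{lem:map}, $F(x,\xi)$ stays within $e_j+\delta$ of $x^{j+1}$.
\item By Lemma~\ref{lem:track}, $x'$ stays within $e_j+4\delta$ of $x^{j+1}$ on $[\pi/3,\pi]$.
\item On $[\pi/3,2\pi/3]$ we have $c_2\ge1/2$. Lemma~\ref{lem:track} on $[\pi/3,\pi]$ puts $x''(\pi)$ within $e_j+7\delta$ of $x^{j+1}$.
\item On $[\pi,2\pi]$ the drift of $x''$ vanishes, so its error stays at most $e_j+8\delta$. On $[4\pi/3,5\pi/3]$ we have $c_2\le-1/2$. Hence $x(2\pi)$ is within $e_j+11\delta=e_{j+1}$ of $x^{j+1}$.
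\end{enumerate}
By induction, the leaders end the computation within $e_n$ of the codes. After the reset, the conditions of Step 1 hold. After unfolding and dilation, the error is at most $q/2+O(a\delta)\le q$.

On the event considered, the whole path stays in a box of moderate size. Each stage uses $O(N)$ ramps and positive parts, together with a linear map that is a sum of $d$ terms. Replace each field by a ramp field that agrees with it on the box. By pathwise uniqueness the path is unchanged on this event, whose probability is at least $1-q$.
\end{proof}

\section{Score Networks to Sampling Algorithms}

The converse uses the Girsanov analysis of the Euler scheme, as in \cite{ChenChewi}, with attention to rounding and memory.

\begin{proposition}[Simulating a Network]\label{prop:converse}
In every dimension, for each $\theta\in\cD(N,w)$ there is $\nu\in\cS(N,Cw)$ with
\[
\boxed{\TV(\mu_\theta,\nu)\le2^{-w}.}
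\]
\end{proposition}

\begin{proof}
The Lipschitz constant of $v_\theta$ in $(y,r)$ and its value at the origin have moderate bounds. Let $\Delta=4^{-k}/2$, let $\eta$ be a negative power of $2$, and let $[z]$ denote $z$ rounded down to $\eta\mathbb Z^d$. For each grid point $z$, let $m_j(z)$ be any grid point within $2\eta$ of $z+\Delta v_\theta(z,j\Delta)$ in the maximum norm. With independent $G_j\sim\gamma$, define
\[
Z_0\sim\gamma,\qquad Z_{j+1}=m_j([Z_j])+2^{-k}G_j,\qquad0\le j<T/\Delta .
\]
By the chain rule and \eqref{eq:girsanov}, the KL divergence of the law of $(Y_{j\Delta})_j$ from that of $(Z_j)_j$ is at most
\[
\frac14\sum_j\E\int_{j\Delta}^{(j+1)\Delta}
\Bigl\|v_\theta(Y_r,r)-\frac{m_j([Y_{j\Delta}])-Y_{j\Delta}}\Delta\Bigr\|^2dr
\le2^{Cw}\Bigl(\Delta+\frac{\eta^2}{\Delta^2}\Bigr).
\]
Here we used $\E\|Y_r-Y_{j\Delta}\|^2\le2^{Cw}\Delta$, which follows from Assumption~\ref{ass:state}. Choose moderate $\Delta$, and then $\eta$, so that the two sequences are within $2^{-w-3}$ in total variation. By Markov's inequality for $Y$, all the $Z_j$ then lie in a moderate box, except with probability $2^{-w-2}$.

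The algorithm stores $[Z_j]$ and uses the identity $[Z_{j+1}]=m_j([Z_j])+[2^{-k}G_j]$. It outputs the last value of $m_j([Z_j])$, or zero if the chain leaves the box. The last Gaussian increment is the one in the definition of $\cS$.

On the box it suffices to know each parameter to $O(w)$ bits, so the program has $O(Ndw)$ bits. The algorithm computes $m_j$ one coordinate and one neuron at a time, using $O(dw)$ bits in all. Softplus and the normal distribution function can be evaluated to $O(w)$ bits in space $O(w)$ and time $2^{O(w)}$. So the rounded Gaussians can be sampled by inversion, with total error at most $2^{-w-2}$. The running time is $2^{O(w)}$.
\end{proof}

\section{From Sampling Algorithms to Distribution Approximation}

\begin{theorem}[Expressive Power of One Hidden Layer]\label{thm:main}
There are an absolute constant $d_0$ and a constant $C=C(T)$ such that the following holds whenever $d_0\le d\le N\le2^w$:
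\[
\boxed{
\begin{aligned}
&\sup_{\nu\in\cS(N,w)}\ \inf_{\theta\in\cD(CN,Cw)}\KL(\nu\|\mu_\theta)\le2^{-w},\\[1mm]
&\sup_{\theta\in\cD(N,w)}\ \inf_{\nu\in\cS(N,Cw)}\TV(\mu_\theta,\nu)\le2^{-w}.
\end{aligned}}
\]
\end{theorem}

\begin{remark}[Interpretation]
For an arbitrary law $\mu$, let $e_{\cD}(N,w)$ and $e_{\cS}(N,w)$ be its total variation distances to the two model classes. By Pinsker's inequality,
\[
e_{\cD}(CN,Cw)\le e_{\cS}(N,w)+2^{-w/2},\qquad
e_{\cS}(N,Cw)\le e_{\cD}(N,w)+2^{-w}.
\]
No regularity of $\mu$ is needed, and no prior mismatch appears. For $w=O(\log d)$, networks of polynomial width correspond to polynomial-time samplers with polynomial advice and memory $O(d\log d)$. For $w$ polynomial in $d$, they correspond to samplers with polynomial advice and memory and exponential time.
\end{remark}

\begin{proof}
The first inequality follows from Proposition~\ref{prop:run} and Lemma~\ref{lem:finish}. The second is Proposition~\ref{prop:converse}.
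\end{proof}

\subsection{Sharp Approximation Rates}

Let $\mathcal H^\beta$ be the set of laws with a density $p$ on $[0,1]^d$ such that $p\ge1/2$ and $\|p\|_{C^\beta}\le2$. The norm controls the derivatives of order less than $\beta$ and the H\"older seminorms of the highest ones. In this subsection all constants may depend on $d$, $\beta$ and $T$.

\begin{theorem}[Optimal KL Rate]\label{thm:rate}
Let $d\ge2$ and $\beta>0$. There are $C_1,c_1>0$ such that, for $N\ge C_1$ and $C_1\log N\le w\le N^{c_1}$,
\[
\boxed{\sup_{\mu\in\mathcal H^\beta}\ \inf_{\theta\in\cD(N,w)}\KL(\mu\|\mu_\theta)\asymp(Nw)^{-2\beta/d}.}
\]
For $d\ge d_0$ the restriction $w\le N^{c_1}$ can be dropped.
\end{theorem}

\begin{remark}[Comparison with Existing Work]
Take $w$ to be a large multiple of $\log N$. Then one hidden layer with polynomial weights attains the exponent of the deep construction in \cite{Oko}. Here the error is that of the generated law at a fixed horizon, and the logarithmic factor is exact.
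\end{remark}

\begin{proof}
\emph{Lower bound.}
Add bumps of mean zero, width $1/n$ and height $\pm cn^{-\beta}$ to the uniform density. The Varshamov--Gilbert lemma \cite[Lemma~2.9]{Tsybakov} gives at least $2^{n^d/8}$ laws in $\mathcal H^\beta$ at pairwise total variation distance at least $c'n^{-\beta}$.

Let $w'=Aw$, and choose $n^d$ of order $Nw'$ so that this number exceeds the bound \eqref{eq:count} on $|\cS(N,Cw')|$. For a large constant $A$ we have $2^{-w'}<c'n^{-\beta}/4$. Suppose each of these laws were within $c'n^{-\beta}/4$ of some $\mu_\theta$ with $\theta\in\cD(N,w)\subset\cD(N,w')$. Proposition~\ref{prop:converse} would assign them distinct members of $\cS(N,Cw')$, which is impossible. Pinsker's inequality gives the lower bound.

\smallskip
\emph{A sampler with a short description.}
Divide the cube into $n_0^d$ coarse cells, and each of these into $n_1^d$ fine cells. Here $n_0,n_1$ are large powers of $2$, and $n=n_0n_1$. We use the encoding of Kolmogorov and Tikhomirov \cite{KT}. At the center $x$ of each fine cell, record the integers
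\[
\bigl\lfloor\lceil n^\beta\rceil\,n^{-|\alpha|}\partial^\alpha p(x)\bigr\rfloor,\qquad|\alpha|<\beta .
\]
They determine $p$ on that cell up to $O(n^{-\beta})$. By Taylor's formula they also determine the integers of an adjacent cell up to $O(1)$. List these corrections along a path through the fine cells. This describes a coarse cell, including its position, by a \emph{record} of $O(n_1^d+\log n)$ bits.

The sampler draws a uniform integer of $O(\log n)$ bits and compares it with $n_0^d$ thresholds. In this way it selects a coarse cell with the correct probability, up to relative error $O(n^{-\beta})$. It then uses the record to perform $O(\log n)$ trials of rejection sampling on a dyadic grid of mesh $\eta$ in that cell. If all trials fail, it returns a uniform grid point of the cell. For small $\eta$ the output satisfies
\[
\mathbb P(X=x)=\eta^dp(x)\bigl(1+O(n^{-\beta})\bigr).
\]

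Take $\vartheta=2^{-k}$, and then $\eta\ll\vartheta$, to be sufficiently small inverse powers of $n$. Let $\nu$ be the density of $X+\vartheta G$. It is bounded above and below on the cube. It is within $O(n^{-\beta})$ of $p$ at distance at least $\sqrt\vartheta$ from the boundary, and it has mass $O(\vartheta)$ outside the cube. Hence
\[
\KL(\mu\|\nu)\le\int_{[0,1]^d}\frac{(p-\nu)^2}\nu+O(\vartheta)=O(n^{-2\beta}).
\]
Put $w_0=A(n_1^d+\log_2n)$ for a large integer $A$. Then $\nu\in\cS(n_0^d,w_0)$ and $2^{-w_0/2}\le n^{-2\beta}$.

Suppose that $\KL(\nu\|\mu_\theta)\le2^{-w_0}$. Since $p\le C\nu$,
\begin{align*}
\KL(\mu\|\mu_\theta)&\le\KL(\mu\|\nu)+C\int\nu\,\bigl(\log(\nu/\mu_\theta)\bigr)_+\\
&\le\KL(\mu\|\nu)+C\bigl(\KL(\nu\|\mu_\theta)+\TV(\nu,\mu_\theta)\bigr)=O(n^{-2\beta}).
\end{align*}
For $d\ge d_0$, Proposition~\ref{prop:run} and Lemma~\ref{lem:finish} give such a $\theta$ in $\cD(Cn_0^d,Cw_0)$. Choose $n_0^d$ and $n_1^d$ comparable to sufficiently small multiples of $N$ and $w$. This proves the upper bound for $d\ge d_0$.

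\smallskip
\emph{All dimensions $d\ge2$.}
Once the record is selected, the sampler uses space $O(w_0)$ and time polynomial in $w_0$. It can therefore be written as a straight-line program of $w_0^{O(1)}$ NAND gates, copies, erasures and coin tosses, with $O(w_0)$ bits stored at any time. We implement this program directly by a schedule. The word ``moderate'' now refers to $w_0$.

A long first stage contracts all coordinates to zero. A coordinate then represents a stack of bits $a_0,\dots,a_i$, with $a_i$ on top, by being within $1/4$ of $\sum_ja_j2^j$. The stack heights do not depend on the data.

Near the integers, the function $\mathbf1\{y\ge i\}$ equals the ramp $\sat(2(y-i)+3/2)$. Let $f$ be a step function built from these ramps. A stage of length $h_0$ with drift $f(y_1)/h_0$ in coordinate $2$ adds exactly $f(y_1)$ to $y_2$, apart from the noise. The same holds for any two coordinates. We obtain the following operations.
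\begin{itemize}
\item \emph{Gate.} Push any function of the top two bits of one stack onto another.
\item \emph{Move.} Push the top one or two bits of a stack onto another, in either order, and use the copy to subtract the originals.
\item \emph{Erase.} Contract a coordinate to zero.
\item \emph{Toss.} Contract an empty coordinate $y_2$ at a large moderate rate $\kappa$. Given the past, $\sqrt\kappa\,y_2$ is then standard normal, up to any prescribed moderate error in total variation. A stage much shorter than $1/\kappa$ pushes $\mathbf1\{y_2>0\}$ onto the first stack, using one steep ramp. It fails with any prescribed moderate probability.
\end{itemize}
Each operation costs $O(1)$ stages and ramps. Moves between the first two stacks realize adjacent transpositions. So polynomially many moves arrange the stored bits in any order and divide them between the stacks in any way. Each instruction therefore costs $w_0^{O(1)}$ operations.

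The record is a step function of the initial uniform integer, so one stage with $O(n_0^d)$ ramps selects it. At the end, erase the unused bits, move the output bits to their coordinates, and contract by the factor $1/\eta$. No operation amplifies the errors in the stacks. Taking all stages after the first sufficiently short thus delivers $X$ to the accuracy required by Lemma~\ref{lem:finish}. The resulting network lies in $\cD(C(n_0^d+w_0^C),Cw_0)$. For $w\le N^{c_1}$, the same choice of $n_0,n_1$ places it in $\cD(N,w)$.
\end{proof}

\subsection{Depth and the Cost of Score Approximation}

\begin{theorem}[Removing Depth]\label{thm:depth}
Let $d_0\le d\le2^w$. Consider a feedforward ReLU or softplus score network of depth $D$, with $P\le2^w$ nonzero parameters, each bounded by $2^w$. Suppose its sampler satisfies Assumption~\ref{ass:state}, and let $\mu$ be its output law. Then there is a one-hidden-layer network with
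\[
\boxed{\theta\in\cD\bigl(C\lceil d+P/d\rceil,\;CD^2w\bigr),\qquad\TV(\mu,\mu_\theta)\le2^{-w}.}
\]
In particular, it has $O(P+d^2)$ parameters.
\end{theorem}

\begin{proof}
The Lipschitz constant of the drift and its value at the origin are at most $2^{O(Dw)}$. Repeat the proof of Proposition~\ref{prop:converse} with $2Dw$ in place of $w$. The list of nonzero parameters, with their positions, takes $O(PDw)$ bits. Evaluate each neuron recursively, recomputing its inputs when needed. This takes time $2^{O(Dw)}$ and stores $O(D)$ numbers of $O(Dw)$ bits. Thus $\mu$ is within $2^{-2Dw}$ of $\cS(\lceil d+P/d\rceil,CD^2w)$. Apply Theorem~\ref{thm:main} and Pinsker's inequality.
\end{proof}

\begin{theorem}[Exponential Separation]\label{thm:sep}
There is an absolute constant $c>0$ such that, for all large odd $d$, an explicit Gaussian mixture $\mu$ on $\R^d$ has both of these properties.
\begin{enumerate}
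\item Some network \eqref{eq:net} with $Cd$ neurons and parameters bounded by $d^C$ satisfies $\KL(\mu\|\mu_\theta)\le1/d$.
\item Every network \eqref{eq:net} whose width and parameters are bounded by $2^{d/30}$ satisfies
\[
\int_0^T\E_{p_t}\|s_\theta(X_t,t)-\nabla\log p_t(X_t)\|^2dt\ge c .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For this $\mu$, the bound in \cite{Truong} stays above a constant for all networks of subexponential width and weights. The proof of the second property adapts the inner-product argument of Hajnal et al.~\cite{Hajnal}.
\end{remark}

\begin{proof}
Let $d=2m+1$ and $a=2^{-\lceil\log_2d\rceil}$. Take independent uniform $U,V\in\{0,1\}^m$, and put $\chi=(-1)^{U^\top V}$. Let $\mu$ be the law of $(U,V,a\chi)+aG$. It belongs to $\cS(d,\lceil C\log_2d\rceil)$, so Theorem~\ref{thm:main} gives the first property.

Fix $t\in[0,a^2]$. We may write $X_t=e^{-t}(U,V,a\chi)+\varsigma G$, with $a^2\le\varsigma^2\le3a^2$. If $\bar\chi(x)=\E[\chi\mid X_t=x]$, then
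\[
\partial_d\log p_t(x)=\varsigma^{-2}\bigl(e^{-t}a\bar\chi(x)-x_d\bigr).
\]
Rounding recovers $(U,V)$ with probability $1-o(1)$, so $\E|\bar\chi-\chi|^2=o(1)$, uniformly in $t$. Put $g(x)=e^t(\varsigma^2s_{\theta,d}(x,t)+x_d)/a$. The squared score error at time $t$ is at least $c'a^{-2}\E|g-\bar\chi|^2$. It therefore suffices to bound $\E|g-\chi|^2$ below by a constant.

Given $U,V$ and the other coordinates, the density of $X_{t,d}$ is at least $c'/a$ on $[-a,a]$. Let $\tilde\E$ denote expectation after replacing this coordinate by an independent uniform variable on $[-a,a]$. Then
\[
\E|g-\chi|^2\ge c'\,\tilde\E|g-\chi|^2\ge c'\bigl(1-2\tilde\E[g\chi]\bigr).
\]
By orthogonality of the Hadamard matrix,
\begin{equation}\label{eq:hadamard}
|\E[\chi f(U)h(V)]|\le2^{-m/2}\|f\|_\infty\|h\|_\infty .
\end{equation}
Let $M=2^{d/30}$, and condition on the noise and the last coordinate. A neuron has the form $\sigma(f_1(U)+f_2(V)+z)$, where $|f_1|,|f_2|\le dM$ and $\tilde\E|z|=O(dM)$. Round $f_1$ to multiples of $dM2^{-m/4}$, and apply \eqref{eq:hadamard} on each of the $O(2^{m/4})$ level sets. Since $\sigma$ is $1$-Lipschitz, the correlation of the neuron with $\chi$ is $O(dM2^{-m/4})$. The term $x_d$ has zero correlation with $\chi$ under $\tilde\E$. Summing over the neurons gives
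\[
|\tilde\E[g\chi]|=O(dM^32^{-m/4})=o(1).
\]
Integrating over $t\in[0,a^2]$ proves the second property.
\end{proof}

\section{Extensions and Future Directions}

\subsection{Discrete-Time Samplers}

The estimate in Proposition~\ref{prop:converse}, without rounding, shows that the Euler scheme with at least $2^{Cw}$ equal steps reproduces $\mu_\theta$ up to $2^{-w}$ in total variation. The upper bounds therefore hold in total variation for discretized samplers too. We do not know the optimal number of steps.

\subsection{Low Dimensions}

We have not optimized $d_0$. The smallest dimension in which Theorem~\ref{thm:main} holds is open, and Theorem~\ref{thm:rate} does not cover $d=1$.

\subsection{Unbounded States}

Without Assumption~\ref{ass:state}, the state can grow exponentially in the size of the weights. A coordinate may then carry far more than $w$ bits above the noise level. Our constructions remain valid in this larger class, but the proof of the converse does not apply.

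\subsection{Training}

The results concern representation. The networks constructed here have large weights and are not designed to approximate the score, and we do not claim that gradient methods find them. Theorem~\ref{thm:sep} shows that requiring an accurate score can cost an exponential factor in size. It would be useful to know whether an objective on the generated law can recover part of this factor efficiently.

\end{document}
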